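\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sse}{\mathrm{sse}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Tor}{\mathrm{Tor}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{A characterization of the symmetrized support enumerators\\ of free quaternary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which polynomials are symmetrized support enumerators of free linear codes over $\ZZ_4$ and over $\FF_2+u\FF_2$. Beyond the evident conditions given by freeness, subgroup orders and the MacWilliams identity, there is one parity condition for each Fano or dual Fano minor of the residue code. These parities must be odd for $\ZZ_4$ and even for $\FF_2+u\FF_2$. Tutte's characterization of the regular matroids among the binary ones is a special case. We also prove that any quaternary code containing zero that has the same enumerator around each codeword, and whose residue and torsion codes are equal and 3-connected, is linear over one of the two rings. Without 3-connectivity such a code can be nonlinear, but it still has a formal dual. For non-free codes, no test on minors of bounded length exists, and the linearity theorem fails over every other finite commutative local Frobenius ring that is not a field.
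\end{abstract}

\section{Introduction}

The MacWilliams identity \cite{MacWilliams} is the usual first test of whether a polynomial can be the enumerator of a linear code, since its transform has to count the words of the dual code. Wood \cite{Wood} extended the identity to finite Frobenius rings. For commutative Frobenius rings, Tang \cite{Tang} recently proved it for the symmetrized support enumerator, which records the ideal generated by each coordinate of each codeword. That proof works by counting subcodes, and it shows that the transform depends only on the inclusions, sizes and duals of the principal ideals. In particular, $\ZZ_4$ and $\FF_2+u\FF_2$ have the same identity. Yet linear codes over the second ring have linear Gray images, while the first ring produces the Nordstrom--Robinson and Kerdock codes \cite{HKCSS}. This raises two questions. Which polynomials that pass the MacWilliams test come from a linear code, and over which ring? Do the counting properties behind the identity force a code to be linear?

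Over a finite field, the support enumerator is equivalent to the matroid of the code (see \cite{Britz,Greene}), so the first question is the representation problem for matroids. For the smallest fields it is answered by excluded-minor theorems \cite{Oxley,Tutte}. Several analogues of matroids have been developed for rings \cite{FinkMoci,GorlaSalizzoni,ImamuraShiromoto,Vertigan}, but we know of no such theorem for enumerators over $\ZZ_4$. The second question has been studied for almost affine and quasi-uniform codes \cite{ChanGrantBritz,SimonisAshikhmin}. Almost affine codes on two or three symbols are affine \cite{SimonisAshikhmin}, and group structures are forced in several other situations \cite{Matus,Zaslavsky}. Kalantari and Khazaei \cite{KK4,KK5} showed that the matroid of an almost affine code on four or five symbols is representable over the field of that order. Their results do not cover codes over $\ZZ_4$, whose projections need not have size a power of four.

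Our aim is to answer both questions for free codes over $\ZZ_4$ and $\FF_2+u\FF_2$. The enumerator of a linear code and its transform have nonnegative coefficients, and the subcode sizes that it records are powers of two. We show that, for free codes, the only further obstruction is one parity bit for each minor of the residue code that is a simplex or Hamming code of length seven. All these bits are $1$ over $\ZZ_4$, and all are $0$ over $\FF_2+u\FF_2$; see Theorem~\ref{thm:main}. For the second question, we call a code \emph{invariant} if it has the same enumerator around each of its words. We prove that a free invariant code with a 3-connected residue code is linear over one of the two rings; see Theorem~\ref{thm:linear}. No algebraic structure is assumed here, as both freeness and the residue code can be read from the enumerator.

Section~\ref{sec:prelim} contains definitions and basic lemmas, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. The central step adapts Gerards' proof \cite{Gerards} of Tutte's theorem on regular matroids \cite{Tutte}; Truemper's work \cite{Truemper} on signings with prescribed sums modulo $4$ is also closely related. In Section~\ref{sec:applications} we obtain a test on minors of length seven, and recover Tutte's theorem and the octacode. Section~\ref{sec:nonlinear} proves Theorem~\ref{thm:linear}, determines the enumerators of all free invariant codes, and shows that each of these codes has a formal dual. Section~\ref{sec:limits} gives the limits of these results. Non-free codes admit no test on minors of bounded length, and Theorem~\ref{thm:linear} fails for every other finite commutative local Frobenius ring that is not a field; see Theorems~\ref{thm:nonfree} and~\ref{thm:other}.

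\section{Preliminaries}\label{sec:prelim}

\subsection{Quaternary codes and the symmetrized support enumerator}

Let $E:=\{1,\dots,n\}$ and write $\bar S:=E\setminus S$. We identify binary vectors with their supports, and $\one$ denotes the all-one vector. Except in Subsection~\ref{sub:other}, $R$ is either $\ZZ_4$, with $(\gamma,\varepsilon):=(2,1)$, or $\FF_2+u\FF_2=\FF_2[u]/\langle u^2\rangle$, with $(\gamma,\varepsilon):=(u,0)$. Each word of $R^n$ is uniquely $x+\gamma y$ with $x,y$ binary, and
\begin{equation}\label{eq:add}
(x+\gamma y)+(x'+\gamma y')=x''+\gamma y'',\quad\text{where } x''=x+x',\ \ y''=y+y'+\varepsilon(x\cap x')\ \text{ in }\FF_2^n.
\end{equation}
In this way we regard the two rings as having the same underlying set. A \emph{code} is any subset $C\subseteq R^n$ containing $0$. Its \emph{residue code} and \emph{torsion code} are
\[
\Res(C):=\{x: x+\gamma y\in C\text{ for some }y\},\qquad \Tor(C):=\{y:\gamma y\in C\}.
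\]
We call $C$ \emph{free} if $\Res(C)=\Tor(C)$. For a linear code, this says that $C$ is a free module.

The \emph{pattern} of a word is the pair $S\subseteq T$, where $S$ is the set of its unit coordinates and $T$ is the set of its nonzero coordinates. These pairs are the multisets of \cite{Tang}. An \emph{enumerator} of length $n$ is a real polynomial
\[
P(\mathbf X)=\sum_{S\subseteq T\subseteq E}A(S,T)\prod_{i\in\bar T}X_{0i}\prod_{i\in T\setminus S}X_{1i}\prod_{i\in S}X_{2i}
\]
in the entries of a $3\times n$ matrix $\mathbf X$. The \emph{symmetrized support enumerator} $\sse_C$ is the one in which $A(S,T)$ counts the words of $C$ with pattern $(S,T)$. A code $C$ is \emph{invariant} if $\sse_{C-w}=\sse_C$ for all $w\in C$. The pattern of a difference is the same in both rings, so invariance does not depend on the ring. Linear codes are invariant.

For any enumerator, let $B(S,T)$ be the sum of $A(S',T')$ over the patterns with $S'\subseteq S$ and $T'\subseteq T$. If $B(E,E)\ne0$, define
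\[
P^\perp(\mathbf X):=\frac{1}{B(E,E)}\,P(\mathbf{QDA}^{-1}\mathbf X),\qquad
\mathbf{QDA}^{-1}=\begin{pmatrix}1&1&2\\1&1&-2\\1&-1&0\end{pmatrix}.
\]
Here $\mathbf A$ is the upper triangular all-one matrix, $\mathbf D=\mathrm{diag}(1,2,4)$, and $\mathbf Q$ is $\mathbf A$ with its columns reversed.

\begin{theorem}[{\cite[Theorem 15 and Section 4.1]{Tang}}]\label{thm:tang}
If $C$ is a linear code over $R$, then $\sse_{C^\perp}=(\sse_C)^\perp$.
\end{theorem}

The numbers $B(S,T)$ are the coefficients of $P(\mathbf{AX})$. Hence the corresponding numbers for $P^\perp$ are
\begin{equation}\label{eq:Bdual}
B^\perp(S,T)=2^{|S|+|T|}\,B(\bar T,\bar S)/B(E,E).
\end{equation}
We call $P$ \emph{admissible} if $A(\emptyset,\emptyset)=1$, both $P$ and $P^\perp$ have nonnegative coefficients, and every $B(S,T)$ is a power of $2$. For a linear code $C$, each $B(S,T)$ is the order of a subgroup of $C$, so $\sse_C$ is admissible by Theorem~\ref{thm:tang}.

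\subsection{Binary codes, minors and connectivity}

We use standard facts on binary matroids \cite{Oxley}, stated in terms of codes. For a binary linear code $K\subseteq\FF_2^n$ and $S\subseteq E$, let $K_S:=\{c\in K:c\subseteq S\}$. Then
\begin{equation}\label{eq:binary}
|(K^\perp)_S|=2^{|S|}\,|K_{\bar S}|/|K|.
\end{equation}
A nonzero word $c\in K$ is \emph{minimal} if $K_c=\{0,c\}$. Every word is a disjoint union of minimal words. In this subsection, $H:=K^\perp$. A set $S$ is \emph{independent} if $H_S=0$, and the maximal independent sets are the information sets of $K$.

An information set $I$ gives bases $\{c^i:i\in I\}$ of $K$ and $\{h^j:j\in\bar I\}$ of $H$, where $c^i\cap I=\{i\}$ and $h^j\cap\bar I=\{j\}$. Let $\Gamma=\Gamma_I$ be the bipartite graph on $E$ that joins $i\in I$ to $j\in\bar I$ when $c^i_j=1$, or equivalently $h^j_i=1$. Thus $c^i\cap h^j$ is $\{i,j\}$ if $ij$ is an edge, and is empty otherwise. \emph{Pivoting} on an edge $ij$ replaces $i$ by $j$ in $I$, and replaces the other basis words $c^l$ and $h^l$ by $c^l+c^l_jc^i$ and $h^l+h^l_ih^j$.

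For $J\subseteq E$, let $\lambda(J):=\dim K-\dim K_J-\dim K_{\bar J}$. The code $K$ is \emph{connected} if $\lambda(J)\ge1$ whenever $J$ and $\bar J$ are non-empty. This holds if and only if $\Gamma$ is connected. It is \emph{3-connected} if, in addition, $\lambda(J)\ge2$ whenever $|J|,|\bar J|\ge2$. Both notions are unchanged when $K$ is replaced by $H$. If $K$ is 3-connected and $n\ge4$, then $K$ and $H$ have minimum distance at least $3$, and puncturing or shortening $K$ at one coordinate leaves it connected.

Let $U,V\subseteq E$ be disjoint with $H_U=K_V=0$, and put $W:=E\setminus(U\cup V)$. The subspaces $K_{\bar U}$ and $H_{\bar V}$ project injectively onto a pair of dual codes on $W$. We identify them with these codes and call $(K_{\bar U},H_{\bar V})$ a \emph{minor} of $(K,H)$, or of $K$. It is \emph{proper} if $W\neq E$. Words $c\in K_{\bar U}$ and $h\in H_{\bar V}$ can meet only in $W$, so the identification respects intersections. For any information set $I$ and any $W$, the choice $U=I\setminus W$, $V=\bar I\setminus W$ gives a minor whose graph is the induced subgraph $\Gamma[W]$.

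The next lemma is a linear form of Camion's argument for the uniqueness of totally unimodular signings; see \cite{Gerards}.

\begin{lem}\label{lem:rigid}
A bilinear form $b$ on $K\times K^\perp$ that vanishes on all pairs of disjoint words equals $b_J(c,h):=\sum_{i\in J}c_ih_i$ for some $J\subseteq E$. The form $b_J$ has left kernel $K_J\oplus K_{\bar J}$ and rank $\lambda(J)$.
\end{lem}
\begin{proof}
We have $b(c^i,h^j)=0$ if $ij$ is not an edge of $\Gamma$. Label each edge $ij$ by $b(c^i,h^j)$. If $Z$ is the vertex set of a chordless cycle, then $\sum_{i\in Z\cap I}c^i$ and $\sum_{j\in Z\setminus I}h^j$ are disjoint, so the labels on that cycle sum to zero. Chordless cycles span the cycle space, so the labels on every cycle sum to zero. Hence the edges labelled $1$ form a cut $(J,\bar J)$, and $b=b_J$ on the bases. Finally, $b_J(c,\cdot)=0$ if and only if $c\cap J\in K$.
\end{proof}

\subsection{Pairings}

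Now let $K,H\subseteq\FF_2^n$ be arbitrary linear codes, and put
\[
L:=H^\perp,\qquad \Delta:=\{(c,h)\in K\times H: c\cap h=\emptyset\}.
\]
A \emph{pairing} on $(K,H)$ is a function $\beta:\Delta\to\FF_2$ that is bilinear on $K_S\times H_{\bar S}$ for every $S\subseteq E$. It is \emph{extendable} if it is the restriction of a bilinear form on $K\times H$. Define the enumerator $P[K,H,\beta]$ by setting, for disjoint $c,y\subseteq E$,
\begin{equation}\label{eq:A}
A(c,c\cup y):=\begin{cases}|L_c|,&\text{if $c\in K$ and $h\cdot y=\beta(c,h)$ for all $h\in H_{\bar c}$};\\0,&\text{otherwise.}\end{cases}
\end{equation}
This enumerator determines $K$, $L$ and $\beta$.

\begin{lem}\label{lem:B}
Let $r(S,T)$ be the rank of $\beta$ on $K_S\times H_{\bar T}$. Then $P[K,H,\beta]$ satisfies
\begin{equation}\label{eq:B}
B(S,T)=|K_S|\,|L_T|\,2^{-r(S,T)}.
\end{equation}
Its transform is $P[H,K,\beta^{\mathrm t}]$, where $\beta^{\mathrm t}(h,c):=\beta(c,h)$. In particular, it is admissible.
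\end{lem}
\begin{proof}
Let $c\in K_S$. The vectors $y$ in the first case of \eqref{eq:A} form a coset of the projection of $L$ to $\bar c$. This coset contains a subset of $T$ if and only if $\beta(c,\cdot)$ vanishes on $H_{\bar T}$, and then it contains $|L_T|/|L_c|$ of them. Summing over $c$ gives \eqref{eq:B}. The transform is obtained from \eqref{eq:Bdual}, \eqref{eq:binary} and \eqref{eq:B}.
\end{proof}

A \emph{check function} is a map $F:K\times H\to\FF_2$ that is linear in its second argument and satisfies
\begin{equation}\label{eq:check}
F(x+c,h)=F(x,h)+F(c,h)\qquad\text{for all $x\in K$ and $(c,h)\in\Delta$.}
\end{equation}
Its restriction to $\Delta$ is a pairing. Put
\[
C_F:=\{x+\gamma y: x\in K,\ h\cdot y=F(x,h)\text{ for all }h\in H\},\qquad \omega_0(x,x',h):=\sum_{i\in E}x_ix'_ih_i.
\]

\begin{lem}\label{lem:codes}
{\rm(a)} The invariant codes are exactly the codes $C_F$, where $F$ is a check function on some pair $(K,H)$. Moreover, $\Res(C_F)=K$, $\Tor(C_F)=L$ and $\sse_{C_F}=P[K,H,F|_\Delta]$.

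{\rm(b)} The code $C_F$ is linear over $R$ if and only if $K\subseteq L$ and
\begin{equation}\label{eq:carry}
F(x+x',h)=F(x,h)+F(x',h)+\varepsilon\,\omega_0(x,x',h)\qquad\text{for all }x,x'\in K,\ h\in H.
\end{equation}
If $K\subseteq L$, then the check functions satisfying \eqref{eq:carry} form a non-empty coset of the space of bilinear forms.
\end{lem}
\begin{proof}
(a) Let $C$ be invariant. The enumerator of a code determines its residue and torsion codes, so $\Res(C-w)=K$ and $\Tor(C-w)=L$ do not depend on $w=x+\gamma y\in C$. The first equality says that $K+x=K$, so $K$ is linear. The second says that $\{y':x+\gamma y'\in C\}=y+L$, and the case $x=0$ shows that $L$ is linear. Thus $C=C_F$ for $H=L^\perp$ and some map $F$ that is linear in $h$ and has $F(0,\cdot)=0$.

For any such map, and any $w\in C_F$ with residue $x$, the number of words of $C_F-w$ with pattern $(c,c\cup y)$ is given by \eqref{eq:A} with $F(x+c,h)+F(x,h)$ in place of $\beta(c,h)$. These numbers are independent of $x$ exactly when \eqref{eq:check} holds.

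(b) By \eqref{eq:add}, closure under addition is equivalent to \eqref{eq:carry}. Closure under multiplication by $\gamma$ is equivalent to $K\subseteq L$. If $K\subseteq L$, then $\gamma L$ and a basis of $K$ span a linear code over $R$ with residue code $K$ and torsion code $L$. So \eqref{eq:carry} has a solution, and the other solutions are obtained by adding bilinear forms.
\end{proof}

\section{Enumerators of free linear codes}\label{sec:main}

We first show that every admissible enumerator comes from a pairing. By Lemma~\ref{lem:codes}, it then remains to decide which pairings are extendable.

\begin{prop}\label{prop:admissible}
An enumerator is admissible if and only if it is $P[K,H,\beta]$ for some binary linear codes $K,H$ and some pairing $\beta$ on $(K,H)$.
\end{prop}
\begin{proof}
One direction is Lemma~\ref{lem:B}. For the other, we begin with a fact about a probability distribution $\mu$ on the subsets of a finite set. Put $\hat\mu(h):=\sum_y\mu(y)(-1)^{h\cdot y}$ and
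\[
m(Z):=2^{|Z|}\mu(\{y:y\cap Z=\emptyset\})=\sum_{h\subseteq Z}\hat\mu(h).
\]
If every $m(Z)$ is an integer, then M\"obius inversion shows that $\hat\mu$ takes values in $\{0,\pm1\}$. The values $\pm1$ occur exactly when $h\cdot y$ is constant on the support of $\mu$. By Fourier inversion, $\mu$ is then uniform on a coset of a subspace.

Let $P$ be admissible. For patterns with $S\subseteq S'$ and $T\subseteq T'$, equation \eqref{eq:Bdual} gives
\begin{equation}\label{eq:ratio}
2^{|S'\setminus S|+|T'\setminus T|}\,\frac{B(S,T)}{B(S',T')}=\frac{B^\perp(\bar T,\bar S)}{B^\perp(\bar T',\bar S')}\in\{1,2,4,\dots\},
\end{equation}
since the left side is an integer power of $2$ and $B^\perp$ is increasing. For $c\subseteq T$, let $a_T(c):=\sum_{c\subseteq T'\subseteq T}A(c,T')$, so that $\sum_{c\subseteq S}a_T(c)=B(S,T)$. By \eqref{eq:ratio}, the fact above applies to $a_T/B(T,T)$. Thus $a_T$ takes the value $a_T(0)=B(\emptyset,T)$ on a subspace $K(T)$ and vanishes elsewhere. In the same way, $y\mapsto A(\emptyset,y)$ is the indicator function of a subspace $L$, and so $B(\emptyset,T)=|L_T|$.

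Put $K:=K(E)$ and $H:=L^\perp$. Since $A\ge0$, we have $K(T)\subseteq K_T$. Also, $B(T,T)=|L_T|\,|K(T)|$ and $B(T,E)=|L|\,|K_T|$. Hence \eqref{eq:ratio} and \eqref{eq:binary} give
\begin{equation}\label{eq:index}
[K_T:K(T)]\le|H_{\bar T}|.
\end{equation}

Fix $c\in K$, and consider the distribution $\mu(y):=A(c,c\cup y)/|L|$ on the subsets of $\bar c$. For $Z\subseteq\bar c$, the number $m(Z)=2^{|Z|}a_{\bar Z}(c)/|L|$ is $|H_Z|$ if $c\in K(\bar Z)$, and is $0$ otherwise. By \eqref{eq:index}, $m(Z)=1$ whenever $H_Z=0$. Hence $\hat\mu(Z)=0$ for all non-empty $Z$ with $H_Z=0$. If $h\in H_{\bar c}$ is minimal, then $m(h)=1+\hat\mu(h)$, so $\hat\mu(h)=1$ if $c\in K(\bar h)$ and $\hat\mu(h)=-1$ otherwise.

It follows that, for every $h\in H_{\bar c}$, the product $h\cdot y$ has a constant value $\beta(c,h)$ on the support of $\mu$. This value is linear in $h$. Each nonzero coset of $H_{\bar c}$ in $\FF_2^{\bar c}$ contains a non-empty $Z$ with $H_Z=0$, namely a vector of least weight. So $\hat\mu$ vanishes outside $H_{\bar c}$, and \eqref{eq:A} follows by Fourier inversion.

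Finally, if $h$ is minimal, then the zero set of $\beta(\cdot,h)$ is $K(\bar h)$, which has index at most $2$ in $K_{\bar h}$ by \eqref{eq:index}. So $\beta(\cdot,h)$ is linear. The same holds for every $h\in H$, since $h$ is a disjoint union of minimal words.
\end{proof}

An admissible enumerator $P[K,H,\beta]$ is \emph{free} if $H=K^\perp$. For the rest of this section, $H=K^\perp$. Pairings and check functions then restrict to minors, and the restriction of $\omega_0$ is the form $\omega_0$ of the minor.

A \emph{Fano minor} is a minor of length $7$ in which one code is a $[7,3]$ simplex code $\Sigma$ and the other is the $[7,4]$ Hamming code $\Sigma^\perp$. It has exactly seven pairs of disjoint nonzero words, each consisting of a nonzero $s\in\Sigma$ and its complement $\one+s$. The \emph{parity} of the Fano minor is the sum in $\FF_2$ of the values of $\beta$ on these seven pairs. It can be read from the enumerator, since $\beta(c,h)=h\cdot T$ whenever $A(c,T)\ne0$.

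\begin{lem}\label{lem:fano}
If $F$ satisfies \eqref{eq:carry}, then every Fano minor has parity $\varepsilon$ with respect to $F|_\Delta$. In particular, all parities of an extendable pairing are $0$.
\end{lem}
\begin{proof}
We work in the minor. Let $s^1,s^2,s^3$ be a basis of $\Sigma$ and write $s=\sum_it_is^i$. The parity is the sum of $F(x^0+s,h^0+s)$ over $t\in\FF_2^3$, where $\{x^0,h^0\}=\{0,\one\}$; the term $t=0$ vanishes. This sum is the coefficient of $t_1t_2t_3$ in the summand. By \eqref{eq:carry}, for fixed $h$ the function $F(x^0+s,h)$ has degree at most $2$ in $t$, with quadratic part $\varepsilon\sum_{i<j}t_it_j\,\omega_0(s^i,s^j,h)$. As $F$ is linear in $h$, the coefficient is $3\varepsilon\,|s^1\cap s^2\cap s^3|=\varepsilon$. Bilinear forms are the case $\varepsilon=0$.
\end{proof}

The following lemma reduces our problems to 3-connected codes.

\begin{lem}\label{lem:split}
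If $K$ is not 3-connected, then there are proper minors $(K^{(r)},H^{(r)})$ and linear maps $p_r:K\to K^{(r)}$ and $p_r:H\to H^{(r)}$, for $r=1,2$, that take disjoint pairs to disjoint pairs and have the following property. For every pairing $\beta$ on $(K,H)$, the pairing
\[
(c,h)\mapsto\beta(c,h)+\beta(p_1c,p_1h)+\beta(p_2c,p_2h)
\]
is extendable.
\end{lem}
\begin{proof}
Fix an information set. If $K$ is not connected, take a partition $(E_1,E_2)$ of $E$ into non-empty sets with $\lambda(E_1)=0$, and put $c^*=h^*=0$ and $W_r=E_r$. Otherwise, take a partition with $\lambda(E_1)=1$ and $|E_1|,|E_2|\ge2$. Choose an edge $ij$ of $\Gamma$ between the parts, and put $c^*=c^i$, $h^*=h^j$ and $W_r=E_r\cup\{i,j\}$. In this case $b_{E_1}(c^*,h^*)=1$.

Define $K^{(r)}:=K_{E_r}\oplus\langle c^*\rangle$ and $H^{(r)}:=H_{E_r}\oplus\langle h^*\rangle$. These spaces lie in the minor with graph $\Gamma[W_r]$. By \eqref{eq:binary}, their dimensions sum to $|W_r|$, so they are that minor.

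By Lemma~\ref{lem:rigid}, words $c\in K$ and $h\in H$ have unique expressions
\[
c=c'+c''+sc^*,\qquad h=h'+h''+th^*,
\]
with $c'\in K_{E_1}$, $c''\in K_{E_2}$, $h'\in H_{E_1}$ and $h''\in H_{E_2}$, where we take $s=t=0$ in the disconnected case. Let $p_1$ delete the terms $c''$ and $h''$, and let $p_2$ delete $c'$ and $h'$. Suppose that $c\cap h=\emptyset$. Then $st=b_{E_1}(c,h)=0$, and so $p_rc\cap p_rh=\emptyset$. We claim that
\[
\beta(c,h)=\beta(p_1c,p_1h)+\beta(p_2c,p_2h)+\beta(c',h'')+\beta(c'',h').
\]
By symmetry, assume that $s=0$. Then $c'=p_1c$ and $c''=p_2c$ are both disjoint from $h$. We have $\beta(c',h)=\beta(c',p_1h)+\beta(c',h'')$ and $\beta(c'',h)=\beta(c'',p_2h)+\beta(c'',h')$, and adding these proves the claim. The last two terms of the claim are bilinear forms on all of $K\times H$.
\end{proof}

\begin{prop}\label{prop:extend}
A pairing on $(K,K^\perp)$ is extendable if and only if every Fano minor has parity $0$.
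\end{prop}
\begin{proof}
Necessity is Lemma~\ref{lem:fano}. For sufficiency, take a counterexample $\beta$ of least length $n$. Its restriction to each proper minor is extendable, so $K$ is 3-connected by Lemma~\ref{lem:split}.

\emph{Short codes.} A pairing is extendable if and only if it respects all linear relations among the tensors $c\otimes h$ with $(c,h)\in\Delta$. If $n\le3$, then all these tensors are zero. If $4\le n\le7$, then $K$ and $H$ have minimum distance at least $3$. So $K$ is the simplex code, the Hamming code, or the $[6,3]$ cut space of the complete graph on four vertices.

In the last case, the nonzero tensors come from the four pairs consisting of a vertex star and the opposite triangle. They are independent, since only the star at $v$ contributes to the entry indexed by the edges $vv'$ and $v'v''$. For the simplex code, let $s,s'\in\Sigma$ be distinct and nonzero, and take $i\in s\cap s'$ and $j\notin s\cup s'$. Exactly two of the seven tensors have a nonzero $(i,j)$ entry, namely those of $s$ and $s'$. So the only possible relation is the sum of all seven, and $\beta$ respects it by hypothesis. The Hamming code is symmetric. Therefore $n\ge8$.

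\emph{Removing two coordinates.} We may choose $I$ so that $\Gamma$ has a vertex of degree at least $3$. Indeed, if there is none, then $\Gamma$ is a cycle of length $n$, and a pivot creates one. Then $\Gamma$ has a spanning tree with at least three leaves, and two of these, $e$ and $f$, are on the same side. Interchanging $K$ and $H$ if necessary, assume that $e,f\notin I$. The code obtained by puncturing $K$ at $e$ and $f$ is connected.

By minimality, $\beta$ agrees with a bilinear form $b'$ on the disjoint pairs with $h_e=0$, and with a bilinear form $b''$ on those with $h_f=0$. Apply Lemma~\ref{lem:rigid} to the punctured code. It shows that $b'+b''=b_J$ on $K\times\{h:h_e=h_f=0\}$ for some $J$. So there is a bilinear form on $K\times H$ that equals $b'$ when $h_e=0$ and equals $b''+b_J$ when $h_f=0$. After adding it to $\beta$, we may assume that
\begin{equation}\label{eq:ef}
\beta(c,h)=0\quad\text{unless }e,f\in h.
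\end{equation}

\emph{Locating the obstruction.} Call $(I,x,y)$ \emph{bad} if $I$ is an information set avoiding $e$ and $f$, the distinct elements $x,y\in I$ are both adjacent to $e$ and to $f$ in $\Gamma_I$, and
\[
\beta(c^x+c^y,\,h^e+h^f)=1.
\]
These two words are disjoint because $x,e,y,f$ is a chordless cycle. We show that a bad triple exists.

Since $\beta\neq0$, there are disjoint minimal words $c\in K$ and $h\in H$ with $\beta(c,h)=1$. By \eqref{eq:ef}, $e,f\in h$. Extend $h\setminus\{e,f\}$ to a maximal independent subset $I_0$ of $\bar c\setminus\{e,f\}$, and then to an information set $I$ avoiding $e$ and $f$. Then $h=h^e+h^f$ and $I\setminus I_0=I\cap c$. A word of $K$ that vanishes on $I_0$ lies in $c\cup\{e,f\}$, and has equal entries at $e$ and $f$. If these entries are zero, then the word is $0$ or $c$. Hence $|I\cap c|\le2$.

The sets $c\cap h^e$ and $c\cap h^f$ are equal, have even size and lie in $I\cap c$. They are non-empty, since otherwise \eqref{eq:ef} would give $\beta(c,h)=\beta(c,h^e)+\beta(c,h^f)=0$. So they equal $I\cap c=\{x,y\}$, and $(I,x,y)$ is bad.

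\emph{Shortening a path.} The graph $\Gamma_I-\{e,f\}$ is connected. Choose a bad triple and a path $x=v_0,v_1,\dots,v_{2k}=y$ in this graph so that $k$ is least. The path is then induced. Suppose that $k\ge3$, and pivot on $v_2v_3$. The words $c^x$ and $c^y$ do not change, while $h^e+h^f$ changes by $0$ or $h^{v_3}$. The word $h^{v_3}$ is disjoint from $c^x+c^y$ and avoids $e$, so the new triple is bad by \eqref{eq:ef}. Its graph contains the shorter path $v_0,v_1,v_4,v_5,\dots,v_{2k}$, a contradiction. Hence $k\le2$.

The set $W:=\{e,f,v_0,\dots,v_{2k}\}$ has at most seven elements. So $\beta$ agrees with a bilinear form $b$ on the proper minor with graph $\Gamma[W]$. By \eqref{eq:ef} and the proof of Lemma~\ref{lem:rigid}, the edge labels $b(c^i,h^j)$ sum to zero on every cycle of $\Gamma[W]-e$ and on every cycle of $\Gamma[W]-f$. The cycle $x,e,y,f$ is the sum of the two cycles that close the path through $e$ and through $f$. Therefore $b(c^x+c^y,h^e+h^f)=0$, which contradicts badness.
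\end{proof}

The characterization follows by combining the two propositions.

\begin{theorem}\label{thm:main}
Let $R$ be $\ZZ_4$ or $\FF_2+u\FF_2$. An enumerator $P$ is the symmetrized support enumerator of a free linear code over $R$ if and only if
\begin{itemize}
\item[{\rm(i)}] $P$ is admissible and free, and
\item[{\rm(ii)}] every Fano minor has parity $1$ if $R=\ZZ_4$, and parity $0$ if $R=\FF_2+u\FF_2$.
\end{itemize}
The code is then unique up to multiplication of its coordinates by units.
\end{theorem}
\begin{proof}
The conditions are necessary by Lemmas~\ref{lem:B}, \ref{lem:codes} and~\ref{lem:fano}. Suppose that they hold. By Proposition~\ref{prop:admissible}, $P=P[K,K^\perp,\beta]$. Let $F$ be any check function on $(K,K^\perp)$ that satisfies \eqref{eq:carry}. By (ii) and Lemma~\ref{lem:fano}, all parities of $\beta+F|_\Delta$ are $0$. By Proposition~\ref{prop:extend}, this pairing extends to a bilinear form $b$. By Lemma~\ref{lem:codes}, $C_{F+b}$ is a free linear code over $R$ with enumerator $P$.

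The check functions of two such codes differ by a bilinear form that vanishes on $\Delta$. By Lemma~\ref{lem:rigid}, this form is some $b_J$, and adding $b_J$ multiplies the coordinates in $J$ by $1+\gamma$.
\end{proof}

\section{Special cases and applications}\label{sec:applications}

\subsection{A test on seven coordinates}

Let $P$ be admissible and let $U,V\subseteq E$ be disjoint. The \emph{minor} of $P$ obtained by shortening at $U$ and puncturing at $V$ is the enumerator on $E\setminus(U\cup V)$ with partial sums
\[
B'(S,T):=B(S\cup V,\,T\cup V)/B(V,V).
\]
If $P=\sse_C$ with $C$ linear, then this is the enumerator of the shortened and punctured code.

\begin{cor}\label{cor:local}
A free admissible enumerator belongs to a linear code over $R$ if and only if each of its minors of length $7$ does.
\end{cor}
\begin{proof}
Necessity has just been noted. By \eqref{eq:B}, the restriction of $\beta$ to a Fano minor defines a minor of $P[K,K^\perp,\beta]$ of length $7$. If that minor belongs to a linear code over $R$, then its parity is $\varepsilon$. Now apply Theorem~\ref{thm:main}.
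\end{proof}

\subsection{Comparing the two rings}

Theorem~\ref{thm:main} also says exactly when the enumerator of a free code identifies the ring.

\begin{cor}
A free linear code over $\ZZ_4$ has the same symmetrized support enumerator as some linear code over $\FF_2+u\FF_2$ if and only if its residue code has no Fano minor. The same holds with the rings interchanged.
\end{cor}

\begin{ex}
The case $\beta=0$ gives Tutte's theorem \cite{Tutte} that a binary code $K$ without Fano minors has a totally unimodular generator matrix. By Theorem~\ref{thm:main}, $P[K,K^\perp,0]$ belongs to a free $\ZZ_4$-linear code, with generator matrix $(\mathbf I\mid\mathbf M)$ after reordering the coordinates. The left kernel of any submatrix of $\mathbf M$ is isomorphic to the subcode supported on some set $S$. So it has order $B(S,S)=|K_S|^2$, which is never $2$. In particular, no entry of $\mathbf M$ is $2$, and we may regard $\mathbf M$ as an integer matrix with entries $0,\pm1$. If it were not totally unimodular, then it would have a square submatrix of determinant $\pm2$, by a result of Gomory (see \cite{Camion}). The kernel of that submatrix modulo $4$ would have order $2$.
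\end{ex}

\begin{ex}\label{ex:octacode}
Let $K=K^\perp$ be the extended Hamming code of length $8$. The pairs of disjoint nonzero words are the $14$ pairs $(c,\bar c)$ with $|c|=4$, and any values on these pairs define a pairing. So there are $2^{14}$ free admissible enumerators with this $K$. By Lemmas~\ref{lem:rigid} and~\ref{lem:codes}, exactly $2^{16-7}=512$ of them occur over each ring.

By \eqref{eq:A}, such an enumerator records a word of Lee weight $4$ if and only if some $\beta(c,\bar c)$ is $0$. If all $14$ values are $1$, then the minimum Lee weight is $6$, and every parity is a sum of seven ones. This enumerator therefore occurs over $\ZZ_4$ and not over $\FF_2+u\FF_2$. The code is the octacode, whose Gray image is the Nordstrom--Robinson code \cite{HKCSS}.
\end{ex}

\section{Generalizations to nonlinear codes}\label{sec:nonlinear}

We now drop linearity and assume only invariance. In the next two lemmas, $H=K^\perp$. The first is a consequence of Tutte's path theorem \cite{Tutte}, and we include a direct proof.

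\begin{lem}\label{lem:span}
If $K$ is connected and $\varphi:K\to\FF_2$ is linear, then $\ker\varphi$ is spanned by the minimal words of $K$ that it contains.
\end{lem}
\begin{proof}
Let $N$ be the span of these words, and let $O:=\{i\in I:\varphi(c^i)=1\}$. Each $c^i$ is minimal, so $c^i\in N$ for $i\in I\setminus O$. It suffices to show that $c^x+c^y\in N$ for distinct $x,y\in O$. By splitting a shortest path of $\Gamma$ at its vertices in $O$, we may assume that $x$ and $y$ are joined by an induced path $v_0,\dots,v_{2k}$ with no interior vertex in $O$. The word $a:=\sum_sc^{v_{2s}}$ vanishes at each $v_{2s+1}$. Hence any word contained in $a$ has equal entries at $v_0,v_2,\dots,v_{2k}$, and so is $0$ or $a$. Thus $a$ is minimal and $\varphi(a)=0$, which gives $c^x+c^y\in N$.
\end{proof}

\begin{lem}\label{lem:alt}
Let $K$ be 3-connected, and let $\omega:K\times K\times H\to\FF_2$ be trilinear and alternating in its first two arguments. If $\omega(a,\cdot,h)=0$ for all $(a,h)\in\Delta$, then $\omega=0$ or $\omega=\omega_0$.
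\end{lem}
\begin{proof}
The form $\omega_0$ satisfies the hypotheses on $\omega$, and these hypotheses pass to minors. We first prove two claims that do not assume 3-connectivity. In both, $e$ is a coordinate with $K_{\{e\}}=H_{\{e\}}=0$. We write $K\backslash e$ and $K/e$ for the punctured and shortened codes.

\emph{Claim 1. If $K\backslash e$ is connected and $\omega(\cdot,\cdot,h)=0$ whenever $h_e=0$, then $\omega=0$.}

We have $\omega(a,a',h)=h_e\,\eta(a,a')$ for an alternating form $\eta$. Suppose that $a_e=0$ and that $a$ is minimal in $K\backslash e$. The only words of $K$ that vanish on $\bar a\setminus\{e\}$ are $0$ and $a$, and both vanish at $e$. So on $K$, the coordinate $e$ is a sum of coordinates in $\bar a\setminus\{e\}$. In other words, some $h\in H$ with $h_e=1$ is disjoint from $a$. Hence $\eta(a,\cdot)=0$. By Lemma~\ref{lem:span}, these words span $\{a\in K:a_e=0\}$. The alternating form $\eta$ therefore has rank at most $1$, and so is zero.

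\emph{Claim 2. If $K\backslash e$ and $K/e$ are connected and $\omega(a,a',\cdot)=0$ whenever $a_e=a'_e=0$, then $\omega=0$.}

Suppose that $h_e=0$ and that $h$ is minimal in $H\backslash e=(K/e)^\perp$. As above, some $a\in K$ with $a_e=1$ is disjoint from $h$. Then $\omega(a,\cdot,h)=0$, and the hypothesis gives $\omega(\cdot,\cdot,h)=0$. By Lemma~\ref{lem:span}, these words span $\{h\in H:h_e=0\}$, so Claim 1 applies.

We now use induction on $n$. If $n\le3$, then either $\dim K\le1$ and $\omega=0$, or $K$ is the even-weight code of length $3$. In the latter case, $H=\{0,\one\}$ and $\omega_0(\cdot,\cdot,\one)$ is the only nonzero alternating form on $K$.

Let $n\ge4$. Every 3-connected matroid with at least four elements has an element whose contraction has a 3-connected simplification; see \cite{Whittle} or the case $k=1$ of \cite[Theorem 1]{Costalonga}. So there is a coordinate $e$ such that removing repeated coordinates from $K/e$ leaves a 3-connected minor. By induction, after adding $\omega_0$ if necessary, $\omega$ vanishes on that minor. Restore the repeated coordinates one at a time. Each intermediate code is connected, so Claim 1 shows that $\omega$ vanishes on the minor $K/e$. Claim 2 then gives $\omega=0$.
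\end{proof}

\begin{theorem}\label{thm:linear}
Every free invariant quaternary code whose residue code is 3-connected is linear over $\ZZ_4$ or linear over $\FF_2+u\FF_2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:codes}, the code is $C_F$ for a check function $F$ on $(K,K^\perp)$. We must prove \eqref{eq:carry} for some $\varepsilon\in\{0,1\}$. Let $d$ be the largest degree of the Boolean functions $F(\cdot,h)$. If $d\le1$, then $F$ is bilinear and we take $\varepsilon=0$.

Suppose that $d\ge2$, and write $\partial_ag(x):=g(x+a)+g(x)$. Then
\[
\Omega(a^1,\dots,a^d,h):=\partial_{a^1}\cdots\partial_{a^d}F(x,h)
\]
does not depend on $x$. It is a nonzero multilinear form that is alternating in $a^1,\dots,a^d$. By \eqref{eq:check}, it vanishes when $(a^1,h)\in\Delta$.

If $d\ge3$, fix $a^4,\dots,a^d$ so that the remaining form is nonzero. By Lemma~\ref{lem:alt}, that form is $\omega_0(a^1,a^2,h)\,\varphi(a^3)$, where $\omega_0\ne0$ and $\varphi$ is a nonzero linear function. Taking $a^2=a^3=a$ shows that $\omega_0(\cdot,a,\cdot)=0$ whenever $\varphi(a)=1$. These words $a$ span $K$, so $\omega_0=0$, a contradiction. Hence $d=2$, and $\Omega=\omega_0$ by Lemma~\ref{lem:alt}. At $x=0$, this is \eqref{eq:carry} with $\varepsilon=1$.
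\end{proof}

\begin{cor}
Let $C$ be a free linear code over $R$ whose residue code is 3-connected and has a Fano minor. Then every invariant code with enumerator $\sse_C$ is obtained from $C$ by multiplying coordinates by units.
\end{cor}
\begin{proof}
Such a code is linear over one of the two rings by Theorem~\ref{thm:linear}. The parity of a Fano minor shows that the ring is $R$, and the uniqueness in Theorem~\ref{thm:main} applies.
\end{proof}

This covers the quaternary Kerdock and Preparata codes of \cite{HKCSS}. Their residue codes are the first-order Reed--Muller codes of length at least $8$ and their duals.

We can now describe the enumerators of all free invariant codes, with no assumption on connectivity.

\begin{theorem}\label{thm:invariant}
An enumerator belongs to a free invariant quaternary code if and only if it is admissible and free, and any two Fano minors of a common 3-connected minor have the same parity.
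\end{theorem}
\begin{proof}
Let $C_F$ be free and invariant. Its enumerator is admissible by Lemmas~\ref{lem:B} and~\ref{lem:codes}. By Theorem~\ref{thm:linear}, the restriction of $F$ to a 3-connected minor satisfies \eqref{eq:carry} for some $\varepsilon$. By Lemma~\ref{lem:fano}, all parities within that minor equal $\varepsilon$.

Conversely, let $P[K,K^\perp,\beta]$ satisfy the conditions. We show by induction on $n$ that $\beta$ is the restriction of a check function. If $K$ is 3-connected, then all parities agree, and Theorem~\ref{thm:main} applies to one of the two rings. Otherwise, take the minors and maps of Lemma~\ref{lem:split}, and let $b$ be a bilinear form extending the pairing displayed there. By induction, $\beta$ agrees with a check function $F_r$ on the $r$-th minor. Since the maps $p_r$ are linear and preserve disjointness,
\[
F(x,h):=F_1(p_1x,p_1h)+F_2(p_2x,p_2h)+b(x,h)
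\]
is a check function. Its restriction to $\Delta$ is $\beta$.
\end{proof}

For instance, the $2^{14}-2^{10}$ enumerators of Example~\ref{ex:octacode} that belong to no linear code also belong to no invariant code. By Lemma~\ref{lem:B}, the conditions of Theorem~\ref{thm:invariant} are preserved by the MacWilliams transform. Hence the identity of Theorem~\ref{thm:tang} extends to all free invariant codes.

\begin{cor}\label{cor:dual}
For every free invariant quaternary code $C$, linear or not, there is a free invariant code $C'$ such that
\[
\sse_{C'}(\mathbf X)=\frac1{|C|}\,\sse_C(\mathbf{QDA}^{-1}\mathbf X).
\]
\end{cor}

\begin{ex}
Neither freeness nor 3-connectivity can be omitted from Theorem~\ref{thm:linear}. Let $H=\{0,\one\}$, and let $K$ be an even code of dimension at least $3$. There are no pairs of disjoint nonzero words. So any cubic function $F(\cdot,\one)$ that vanishes at $0$ defines an invariant code, and this code is linear over neither ring by \eqref{eq:carry}. If $K$ is the whole even-weight code, then the code is free; it is a semilinear quasigroup in the sense of \cite{KrotovPotapov}. If $K$ is the simplex code, then the residue code is 3-connected.
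\end{ex}

\section{Non-free codes and larger rings}\label{sec:limits}

\subsection{Non-free codes}

Corollary~\ref{cor:local} is false without freeness, even if $7$ is replaced by any other constant.

\begin{theorem}\label{thm:nonfree}
Let $R$ be $\ZZ_4$ or $\FF_2+u\FF_2$. There are admissible enumerators of arbitrarily large length that belong to no linear code over $R$, although each of their proper minors does.
\end{theorem}
\begin{proof}
Let $G$ be a 3-connected binary code of length $m\ge6$ and of large dimension, such as a simplex code. Let $E$ consist of two copies of each pair $(a,g)\in G\times G^\perp$ of disjoint nonzero words. For linear functions $\varphi$ on $G$ and $\psi$ on $G^\perp$, define the words
\[
c(\varphi):=(\varphi(a))_{(a,g)\in E},\qquad h(\psi):=(\psi(g))_{(a,g)\in E}.
\]
They form linear codes $K$ and $H$. Since each coordinate occurs twice, $K\subseteq H^\perp$.

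Let $\varphi_j$ and $\psi_j$ be the $j$-th coordinate functions of $G$ and $G^\perp$. The $\varphi_j$ are distinct and nonzero, and so are the $\psi_j$. For nonzero $\varphi$ and $\psi$, the words $c(\varphi)$ and $h(\psi)$ are disjoint exactly when the rank-one form $\varphi\otimes\psi$ vanishes on all disjoint pairs in $G\times G^\perp$. By Lemma~\ref{lem:rigid}, this means that $\varphi\otimes\psi=b_J$ with $\lambda(J)=1$. By 3-connectivity, $J$ or its complement is a singleton, and so $(\varphi,\psi)=(\varphi_j,\psi_j)$ for some $j$.

In particular, the maps $c$ and $h$ are injective, and the only pairs of disjoint nonzero words in $K\times H$ are the $m$ pairs $(c(\varphi_j),h(\psi_j))$. Any values on these pairs define a pairing. By Lemma~\ref{lem:rigid} again, the only relation among the tensors $\varphi_j\otimes\psi_j$ is that their sum is zero. So, by Lemma~\ref{lem:codes}, the pairings that come from linear codes over $R$ are those whose $m$ values have one particular sum.

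Let $\beta$ have the other sum, and put $P:=P[K,H,\beta]$. Then $P$ is admissible and belongs to no linear code over $R$. Changing the $j$-th value of $\beta$ gives the enumerator $P_j$ of a linear code. By \eqref{eq:B}, the values $B(S,T)$ for $P$ and $P_j$ can differ only if $c(\varphi_j)\subseteq S$ and $h(\psi_j)\subseteq\bar T$. Hence $P$ and $P_j$ have the same shortening at $(a,g)$ if $a_j=1$, and the same puncturing at $(a,g)$ if $g_j=1$. Such indices $j$ exist because $a$ and $g$ are nonzero. So every proper minor of $P$ is a minor of some $P_j$. Finally, $|E|\ge\dim G$.
\end{proof}

\subsection{Other local rings}\label{sub:other}

In this subsection, $R$ is a finite commutative local Frobenius ring that is not a field. Let $\mm$ be its maximal ideal, $q:=|R/\mm|$, and $\theta R\subseteq\mm$ its unique minimal ideal. Write $\pi$ for reduction modulo $\mm$. As in \cite{Tang}, $\sse_C$ counts the words $w\in C$ according to the tuple $(w_1R,\dots,w_nR)$. The two rings considered so far are those with $|R|=4$. For all the others, invariance does not even force a group structure.

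\begin{theorem}\label{thm:other}
Let $R$ be a finite commutative local Frobenius ring that is not a field, with $|R|>4$. Then there are a free linear code $C_0\subseteq R^n$, whose residue code has a 3-connected matroid, and a code $C\subseteq R^n$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $\pi(C)=\pi(C_0)$, and $\sse_{C-w}=\sse_{C_0}$ for every $w\in C$.
\item[{\rm(ii)}] No choice of group structures on the $n$ copies of the set $R$ makes $C$ a subgroup of their product.
\end{itemize}
\end{theorem}
\begin{proof}
If $q\ge3$, choose $r\in R$ with $\pi(r)\ne0,1$ and put
\[
C_0:=\{(x,\,y,\,x+y,\,x+ry):x,y\in R\}.
\]
Obtain $C$ by adding $\theta$ to the third coordinate whenever $\pi(x)=\pi(y)=1$. If $q=2$, then $|\mm|\ge4$ and $|\theta R|=2$. Choose $\delta\in\mm\setminus\theta R$ and put
\[
C_0:=\{(x,\,y,\,z,\,x+y+z,\,(1+\delta)x+y+\delta z,\,\delta x+y+(1+\delta)z):x,y,z\in R\}.
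\]
Obtain $C$ by adding $\theta$ to the fourth coordinate whenever $x,y,z$ are all units. The residue matroids are $U_{2,4}$ and the cycle matroid of the complete graph on four vertices. Both are 3-connected.

We claim that if $Z$ is dependent in the residue matroid, and $d\in C_0$ has $d_i\in\theta R$ for all $i\in Z$, then $\pi(d)=0$. This is clear if $Z$ contains an information set. Otherwise $q=2$, and $Z$ is one of $\{1,2,5\}$, $\{2,3,6\}$, $\{3,4,5\}$ and $\{1,4,6\}$. In each case the three linear forms have determinant $\pm\delta$. By Cramer's rule, $\delta x,\delta y,\delta z\in\theta R$, so none of $x,y,z$ is a unit.

(i) For $w\in C$, we have $C-w=\{d+g(\pi(d)):d\in C_0\}$ for a function $g$ with values in $(\theta R)^n$ and $g(0)=0$. By M\"obius inversion, it suffices to show that the number of these words in a product $I_1\times\dots\times I_n$ of principal ideals is the same as for $g=0$. Put
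\[
Z:=\{i:I_i=0\},\qquad N:=\{d\in C_0:d_i\in I_i+\theta R\text{ for all }i\}.
\]
Every nonzero ideal contains $\theta R$, so we are counting the $d\in N$ such that $d+g(\pi(d))$ vanishes on $Z$. If $Z$ is dependent, then $g(\pi(d))=0$ for all $d\in N$ by the claim. If $Z$ is independent, then the submodule $\theta C_0\subseteq N$ projects onto $(\theta R)^Z$, and $\pi$ is constant on its cosets. The count is then $|N|/q^{|Z|}$ for every $g$.

(ii) Suppose that $C$ is a subgroup. Then it is closed under the coordinatewise operation $(a,b,c)\mapsto ab^{-1}c$, which returns $a_i$ when $b_i=c_i$ and returns $c_i$ when $a_i=b_i$.

If $q=2$, apply it to the codewords beginning with $(1,-1,0,0)$, $(0,0,0,0)$ and $(0,0,1,1)$. The result begins with $(1,-1,1,1)$. However, the codeword beginning with $(1,-1,1)$ has fourth coordinate $1+\theta$.

If $q\ge3$, apply it for $s\in\{0,r\}$ to the codewords beginning with $(1+s,-s,1)$, $(s,-s,0)$ and $(s,1-s,1)$. The result begins with $(1+s,1-s)$, and its third coordinate does not depend on $s$. However, the codeword beginning with $(1+s,1-s)$ has third coordinate $2+\theta$ for $s=0$ and $2$ for $s=r$.
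\end{proof}

\end{document}
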